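# Optimal Group Testing on Large Bipartite Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang and Hwang (1980–1981) and Aigner (1986) studied the search for one defective edge in a known graph with $m$ edges, where a test tells whether a chosen induced subgraph contains that edge. At least $\lceil\log_2 m\rceil$ adaptive tests are necessary, and Chang and Hwang conjectured that this number suffices for every bipartite graph. We prove their conjecture for all bipartite graphs with at least $m_0$ edges, where $m_0$ is an absolute constant that we do not compute. We also prove that $\lceil\log_2 m\rceil$ tests suffice for every $d$-degenerate graph whose matching number is large in terms of $d$. Without the matching condition, the latter statement fails for infinitely many 5-degenerate graphs.

## 1 Introduction

*Group testing* goes back to Dorfman [9]. A few items of a large set are defective, and a test on a subset reports whether it contains a defective item. An algorithm is *adaptive* if it may choose each test after seeing the earlier outcomes, and *non-adaptive* otherwise. See [10] for the general theory.

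In Aigner's problem of *group testing on graphs* [1], one edge of a known graph $G$ is defective. A test is a vertex set, and it is positive when it contains both ends of that edge. Passing to complements shows that this is group testing for two defective items, with the possible pairs listed in advance. The vertices may also be chemicals, with $G$ recording which pairs could react. Kameli [15] considered a defective copy of a given graph $H$ in $G$ and bounded the number of non-adaptive tests. This extends the problem of learning a hidden subgraph [2], where $G$ is complete. For fixed $H$, his bound is within a constant factor of the logarithm of the number of candidates.

Here we take the basic case, one edge and adaptive tests, and ask when this logarithm is attained exactly. Call a graph with $m$ edges *optimal* if $\lceil\log_2m\rceil$ tests suffice in the worst case. Chang and Hwang [5] conjectured that every bipartite graph is optimal. We prove this for all bipartite graphs with sufficiently many edges.

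Chang and Hwang [6] proved their conjecture for complete bipartite graphs. Juan and Chang [14] verified it for $m\le32$, and for $m$ between $2^{k-1}$ and roughly $0.74\cdot2^k$.

For arbitrary graphs, Althöfer and Triesch [3] came within an additive constant of the lower bound. Damaschke [8] and Triesch [20] reduced that constant to one. Andreae [4] showed that only finitely many graphs of any given maximum degree are not optimal. Our second theorem extends this to graphs of bounded degeneracy with a large matching.

The conjecture is tied to the sizes of induced subgraphs of bipartite graphs. Narayanan, Sahasrabudhe and Tomon [17] showed that there are $\Omega(m/\log^{12}m)$ different sizes. Long and Ploscaru [16] found a long interval of sizes in bipartite Ramsey graphs.

When $m=2^k$, every test of an optimal algorithm must halve the remaining edges exactly. It is not enough to know that large graphs can be halved, since the search eventually reaches small graphs, and a single bad one ruins it. We therefore steer the exact halvings so that every branch acquires many pendant edges while its graph is still large. These edges then absorb all later rounding errors.

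## 2 Notation

Graphs are finite and simple, isolated vertices are discarded unless we say otherwise, and logarithms are to base 2. We write $m$ for the number of edges of the graph under discussion, $\Gamma(v)$ and $d(v)$ for the neighbourhood and degree of $v$, and $e(S)$ for the number of edges of $G[S]$. A set *meets* an edge if it contains an end of it. Vertices with equal neighbourhoods are *twins*. A *pendant edge* joins a *leaf*, of degree one, to its *centre*. The two sides of a bipartite graph consist of *rows* and *columns*.

Let $c_z(G)$ be the least worst-case number of tests when every test must contain the vertex $z$. We allow $z$ to be an extra isolated vertex.

If $m=2^k$, put $N=m/2$. The *excess* of $S$ is $e(S)-N$, and $S$ is a *halving set* if its excess is zero. Its *positive child* is $G[S]$, and its *negative child* consists of the other edges. A graph is *bad* if $m$ is a power of two and the graph is not optimal. Every halving set of a bad graph has a bad child. The graphs $K_{2^i,2^j}$ are clearly optimal.

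We often argue with sequences of graphs with $m\to\infty$, passing to subsequences without comment. We write $f\lesssim g$ for $f=O(g)$, $f\ll g$ for $f=o(g)$, and $f\asymp g$ for $f=\Theta(g)$. A *descendant* of a sequence is obtained by passing to a child a fixed number of times, possibly zero.

Call a vertex *small* if its degree is at most $m^{2/3}$. The other vertices span at most $2m^{2/3}$ edges. Suppose that $m$ is large, that $e(S)\ge t\ge N$, and that we protect a set whose small vertices meet at most $m/4$ edges. Deleting unprotected small vertices from $S$ one at a time, we reach a set spanning between $t$ and $t+m^{2/3}$ edges. We call this *trimming $S$ to $t$*.

## 3 Main result

**Theorem 1.** *There is a constant $m_0$ such that, in every bipartite graph with $m\ge m_0$ edges, the defective edge can be found with $\lceil\log m\rceil$ adaptive tests.*

**Theorem 2.** *For every $d$ there is a $\nu$ such that every $d$-degenerate graph with a matching of $\nu$ edges is optimal.*

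By adding isolated edges, we may assume in both theorems that $m$ is a power of two. In order to prove them, we first show that many pendant edges are enough.

**Theorem 3.** *There is a constant $\gamma\in(0,1/10)$ such that, for large $k$, every graph with $m=2^k$ edges and at least $m^{1-\gamma}$ pendant edges is optimal.*

We need four lemmas. The first uses the idea of ordered search from [3, 20].

**Lemma 1.** *Order the vertices with $z$ last and cut the order into consecutive runs. Let $E_r$ be the set of edges whose earlier end lies in the $r$th run. Suppose that the nonempty $E_r$ can be given disjoint dyadic intervals $I_r\subseteq[0,2^k)$, in the same order, with $c_z(E_r)\le\log|I_r|$. Then $c_z(G)\le k$. In particular, $c_z(G)\le k$ whenever $m\le2^{k-2}$.*

**Proof.** Let the defective edge lie in $E_r$. Testing a final segment of the order compares $r$ with any given number. Hence $k-\log|I_r|$ tests locate $I_r$, after which we search $E_r$.

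For the last statement, use runs of one vertex. A star with $s$ edges needs $\lceil\log s\rceil$ tests, and every interval of length $4s$ contains a dyadic interval of length $2^{\lceil\log s\rceil}$. ∎

**Lemma 2.** *There is a constant $c_0\in(0,1)$ with the following property. Give the vertices nonnegative weights, each at most $m/1000$ and with total at most $2m$. Let $(y,x,x')$ be a random triple of vertices with $x'\notin\{y,x\}$. Then there are disjoint sets $P,R$ such that:*

1. *$\Pr(y,x\in P,\ x'\in R)\ge c_0$;*
2. *$P$ has weight at most $m/50$;*
3. *$R$ consists of possible values of $x'$, and either $|R|=1$ or $R$ meets at most $m/50$ edges.*

**Proof.** At most 2000 vertices have degree above $m/1000$. If $x'$ is one of them with probability at least $1/2$, let $R$ consist of the likeliest one, and keep only the triples ending in it. Otherwise keep the triples with $d(x')\le m/1000$, and put each vertex into $R$ with probability $1/1000$. In both cases put each vertex outside $R$ into $P$ with probability $1/1000$. All choices are independent.

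A kept triple is placed correctly with probability bounded away from zero. Conditionally on this, Markov's inequality gives the required bounds on $P$ and $R$ with probability at least $1-1/5-3/20$. Averaging over the triples gives suitable sets. Finally, remove from $R$ the vertices that are not possible values of $x'$. ∎

**Lemma 3.** *There are constants $\beta\in(1/2,1)$ and $C$ with the following property. Orient $G-z$ acyclically and put $\Phi=\sum_v\binom{d^+(v)}2$. If $m+C\Phi^\beta\le2^k$, then $c_z(G)\le k$.*

**Proof.** Choose $\beta$ so that $2^{1-\beta}(1-c_0)^\beta=1-2\kappa$ with $\kappa>0$, and take $C$ large. Put $f(G)=m+C\Phi^\beta$, with subgraphs inheriting the orientation. We use induction on $k$, the case $k=0$ being trivial. Write $N=2^{k-1}$.

If $\Phi=0$, then $G-z$ is a forest. We may assume $m=2N$, and it suffices to find a halving set containing $z$. This is immediate for $N=1$. For $N\ge2$, repeatedly delete a vertex other than $z$ of degree at most two. The number of edges stays even until a vertex $u\ne z$ of degree one appears. From then on keep $u$ and its neighbour. The deletions can continue, because a forest that is larger than a given vertex or edge has a vertex of degree at most one outside it. We reach $N$ or $N+1$ edges, and in the latter case we delete $u$.

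Now let $\Phi\ge1$. By Lemma 1 we may assume $2^k<4m$. Direct the edges at $z$ towards $z$. All out-degrees are then at most $\sqrt{2\Phi}+2\le4\Phi^\beta\le16m/C$.

The number $\Phi$ counts the *cherries* $x\leftarrow y\to x'$ of $G-z$. Name their ends so that $d(x')\le d(x)$, which gives $d(x')\le(m+1)/2\le N$. Apply Lemma 2 to a uniformly random cherry, with the out-degrees as weights. Protect $P$, $z$, and the boundedly many vertices lying in more than $\kappa^{1/\beta}\Phi$ cherries. For large $C$, at most $m/16$ edges leave protected vertices.

Start with $S=V(G)\setminus R$. While $e(S)>m/8$, at least half of the edges of $G[S]$ leave unprotected vertices. So some unprotected vertex has, in $G[S]$, positive degree at most four times its out-degree. Delete it and continue.

Let $G_1=G[S]$, and let $G_2$ consist of the other edges. Throughout the process, at least $c_0\Phi$ cherries lie in neither graph. By concavity,
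$$f(G_1)+f(G_2)\le2N-2\kappa C\Phi^\beta .$$
One deletion increases $f(G_2)$ by at most $16\Phi^\beta+\kappa C\Phi^\beta\le2\kappa C\Phi^\beta$.

Initially $G_2$ has at most $m/50$ edges or is a star with at most $N$ edges, so $c_z(G_2)\le k-1$. Test the last $S$ for which this inequality holds. If it is the final set of the process, then $c_z(G_1)\le k-1$ by Lemma 1. Otherwise the next set has $f(G_2)>N$, by induction. The present set then has $f(G_2)>N-2\kappa C\Phi^\beta$, so $f(G_1)<N$ and induction applies to $G_1$. ∎

**Lemma 4.** *There is a constant $\eta\in(0,1/10)$ such that, for large $k$, a graph with $m=2^k$ edges is optimal if it contains at least $m^{1-\eta}$ objects of one of these kinds:*

1. *isolated edges;*
2. *pendant edges with a common centre $z$;*
3. *paths $zuv$ with a common end $z$, where $d(u)=2$ and $d(v)=1$.*

**Proof.** Put $\delta=(1-\beta)/4$, $\rho=\delta^2$ and $\eta=\rho/2$. Remove these objects to obtain $G'$. We claim that $c_z(G')\le k$.

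Place last the vertices of degree above $m^{1-\delta}$, followed by $z$. List the others greedily, always taking one with the most edges to unlisted vertices. The *star* of a vertex consists of its edges to later vertices. The stars of size $s>2m^\delta$ come first, with non-increasing sizes at most $m^{1-\delta}$. Group them into classes according to $l=\lceil\log s\rceil$, and give such a class the capacity $M=2^{l+\lceil\rho k\rceil}$. The other stars form a last class, whose capacity $M$ is the power of two in $[\sqrt m,2\sqrt m)$.

Every star has at most $Mm^{-\rho}$ edges. We can thus cut each class into runs of at most $M(1-m^{-\rho})$ edges, all but the last having at least $M(1-2m^{-\rho})$ edges. In the last class, direct edges forwards, so that out-degrees are at most $2m^\delta$. In the other classes, direct edges backwards. A run there has at most $4m^\rho$ vertices, which bounds the out-degrees, and $M\ge m^\delta$. In both cases a run has $C\Phi^\beta\le Mm^{-\rho}$, so by Lemma 3 it needs at most $\log M$ tests.

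Give the runs dyadic intervals of their capacities, in order. Allowing for the last run and the alignment of each class, the length used is at most
$$\frac{m-m^{1-\eta}}{1-2m^{-\rho}}+O(km^{1-\delta+\rho})\le m .$$
Lemma 1 proves the claim.

Now assign the unused answer strings of length $k$ to the removed edges. For a path $zuv$, give $zu$ the string that is positive at the first place where the two strings differ. Since every test contains $z$, we can add removed vertices to the tests so that each removed edge produces its string. ∎

**Proof of Theorem 3.** Choose $\theta$ sufficiently small in terms of $\eta$, and $\gamma$ sufficiently small in terms of $\theta$. Suppose that a graph as in the statement, with $m_1$ edges, is bad. We pass repeatedly to a bad child, writing $m$ for the current number of edges.

Ignore the centres at which pendant edges make up less than a fraction $m_1^{-\gamma}/4$ of the degree. At least $m_1^{1-\gamma}/2$ pendant edges remain.

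*Case 1: half of them lie at centres with at least $m_1^\theta$ pendant edges.* List these edges centre by centre. We maintain $s$ consecutive edges of the list in the current graph, with
$$m_1^{-\gamma}/200\le s/m\le m_1^{-\gamma}/100,$$
starting with $s$ as large as possible.

Apart from the first and the last, their centres meet at most $4m_1^\gamma s\le m/25$ edges. So we may protect the ends of the $s$ edges and trim $V(G)$ to $N+s/2$. Then delete leaves from one end of the list until the excess is zero. Each child contains at least $s/2-m^{2/3}$ consecutive edges, of which we keep at most $s/2$. The ratio $s/m$ falls by $O(m^{-1/3})$.

Stop as soon as $m\le m_1^\theta$. The total fall is $O(m_1^{-\theta/3})\ll m_1^{-\gamma}$, so the bounds on $s/m$ persist. The $s$ edges now have at most two centres, and $s/2\ge m^{1-\eta}$. This contradicts Lemma 4.

*Case 2: half of them lie at centres with fewer pendant edges.* These centres have degree at most $m_1^{2\theta}$. Choose $w=\lfloor m_1^{1-5\theta}\rfloor$ pairwise non-adjacent ones, and mark one pendant edge at each. We maintain such a family, with at most $\Delta$ unmarked edges at each centre. At every step $w$ will shrink by a bounded factor that is at least 2, so the centres always meet $o(m)$ edges.

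Suppose we are given a random pair $x,x'$ of distinct vertices, each joined to a centre by an unmarked edge, with $d(x')\le d(x)$. Apply Lemma 2 with $y=x$, weighting small vertices by their degrees and the others by zero. Since $d(x')\le(m-w+1)/2$, the set $V(G)\setminus R$ has excess at least $(w-1)/2$. Select any $w'\asymp w$ marked edges, with $w'\le w/2$. Protect $P$ and the ends of all marked edges, trim to $N+w'/2$, and delete selected leaves. We obtain:

(†) a halving set that contains $P$ and the centres, avoids $R$, and omits between $w'/3$ and $2w'/3$ marked leaves, all of them selected.

If half of the centres have at least two unmarked edges, choose one of these at random, and let $x,x'$ be a random pair of its unmarked neighbours. At least $c_0w/4$ centres have a fraction at least $c_0/2$ of their pairs split between $P$ and $R$. Each of them has a fraction at least $c_0/4$ of its unmarked neighbours in $P$, and likewise in $R$. Select their marked edges in (†). Each child then has $\gtrsim w$ centres that keep their marked edges and have at most $(1-c_0/4)\Delta$ unmarked edges.

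After $O(\theta\log m_1)$ such steps, half of the centres have at most one unmarked edge, and still $w\ge m_1^{1-O(\theta)}\gg m^{1-\eta}$. By Lemma 4, only $o(w)$ of these have no unmarked edge, and only $o(w)$ share any given unmarked neighbour. So we can form $\lfloor w/5\rfloor$ disjoint pairs of them with distinct unmarked neighbours $x,x'$. Apply the construction to a random one of these pairs, and in (†) select centres whose neighbour lies in $P$.

The omitted leaves give $\gtrsim w$ isolated edges in the negative child. The centres whose neighbour lies in $R$ give $\gtrsim w$ isolated edges in the positive child. By Lemma 4 both children are optimal, a contradiction. ∎

Next we pass from degree one to bounded degree. Consider a sequence of graphs with $m=2^k$, and an independent set $L$ of $b\gg m^{2/3}$ vertices of a fixed degree $d$. Take a largest set $K$ that is completely joined to $\gtrsim b$ members of $L$, and restrict $L$ to those members. Every vertex outside this *kernel* $K$ is then adjacent to $o(b)$ members of $L$.

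**Lemma 5.** *Let $1\le x<d$, and let $R$ consist of the $\max(0,|K|-x)$ vertices of least degree in $K$. Let $P',R'$ be disjoint sets of at most $\log m$ vertices, together adjacent to $o(b)$ members of $L$. Suppose that $R\cup R'$ meets at most $(1/2-\kappa)m$ edges, for a fixed $\kappa>0$.*

*Then there are a set $S\supseteq P'$ avoiding $R\cup R'$, and a set $L_0\subseteq L\cap S$ of $\asymp b$ vertices of degree $x$ in $G[S]$, such that the excess of $S$ is $(1/2+o(1))|L_0|$.*

**Proof.** Fix a small $\varepsilon>0$. Independently put each vertex outside $L\cup K\cup P'\cup R'$ into $W_1$ or $W_2$, with probability $\varepsilon$ each. A member of $L$ *succeeds* if its neighbours outside $K$ all lie in $W_1\cup W_2$, with exactly $x-|K\setminus R|$ of them in $W_2$. The number of successes has mean $\gtrsim b$ and variance $o(b^2)$. So some outcome has $\gtrsim b$ successes while $W_1\cup W_2$ meets at most $8\varepsilon m$ edges.

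Let $L_0$ consist of $\asymp b$ successes outside $P'\cup R'$, with $d|L_0|\le\varepsilon m$. Delete $R\cup R'\cup W_1$, protect $(K\setminus R)\cup W_2\cup P'\cup L_0$, and trim to $N+|L_0|/2$. ∎

We use Lemma 5 as follows. Suppose that deleting $O(1)$ further vertices, which meet $o(b)$ edges, makes the excess divisible by $x$. Deleting members of $L_0$ then gives a halving set. Its positive child has $\gtrsim b$ vertices of degree $x$, and its negative child has $\gtrsim b$ vertices of degree $d-x$.

**Proof of Theorem 2.** A graph of bounded degeneracy has $\gtrsim m$ vertices of bounded degree, and a fixed fraction of any matching in it forms an induced matching. So if the theorem fails, some sequence of bad graphs has unbounded induced matchings and $\gtrsim m$ vertices of a fixed degree $h$. Choose such a sequence with $h$ minimal. By Theorem 3, $h\ge2$.

Take an independent set $L$ of $\gtrsim m$ of these vertices, with kernel $K$, and put $x=h-1$. Then $R$ meets at most $m/h+O(1)$ edges. If it meets $(1/2+o(1))m$ edges, then $h=2$, and its only vertex has degree at most $\lfloor(m+1)/2\rfloor=N$. Deleting this vertex and $o(m)$ members of $L$ gives a halving set. Both children have $\gtrsim m$ pendant edges, contrary to Theorem 3.

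Otherwise apply Lemma 5 with $R'=\varnothing$, letting $P'$ span an unbounded induced matching and meet $o(m)$ edges. Among its edges $uv$, choose $2x$ for which the degrees of $u,v$ in $G[S]$ have the same residues $\alpha,\alpha'$ modulo $x$. Arrange them in pairs $u_1v_1,u_2v_2$. Modulo $x$, deleting $u_1,v_1$ removes $\alpha+\alpha'-1$ edges, and deleting $u_1,v_2$ removes $\alpha+\alpha'$ edges. These $x$ choices can make the excess divisible by $x$.

The resulting negative child is optimal by Theorem 3. So the positive child is bad, contrary to the minimality of $h$. ∎

For bipartite graphs no matching is needed.

**Lemma 6.** *No sequence of bad bipartite graphs has $\gtrsim m^{1-\gamma/2}$ vertices of bounded degree.*

**Proof.** A vertex of degree $\gtrsim m$ has $\gtrsim m$ neighbours of bounded degree. Thus a counterexample has $b$ vertices of a fixed degree $d$ on one side, say columns, such that

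(i) $b\gtrsim m$, or

(ii) $b\gtrsim m^{1-\gamma/2}$ and all degrees are $o(m)$.

Take $d$ minimal among bad sequences satisfying (i) or (ii). By Theorem 3, $d\ge2$. Let $K$ be the kernel. A halving set obtained from Lemma 5 contradicts minimality. Under (ii) we obtain one at once, with $x=1$.

Assume (i), and let $x$ be the largest power of two below $d$. Then $|R|\le|K|/2$, so $R$ meets at most half of the edges at $K$.

*Case 1: some column $y$ has degree $\gtrsim m$.* If $x=1$, Lemma 5 applies directly, since $K$ meets only $O(1)$ of the edges at $y$. Let $x\ge2$, so that $d\ge3$.

There are $\gtrsim m$ neighbours of $y$ with the same bounded degree $d'$, and $d'\ge d$ by minimality. By the sunflower lemma [12], unboundedly many of them have neighbourhoods consisting of a common set $K'\ni y$ and disjoint, possibly empty, petals. Choose $x$ of these rows whose petals meet $o(m)$ edges.

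If $d'$ is odd, put $R'=\varnothing$. If $d'$ is even, let $R'$ consist of one column from each chosen petal or, when the petals are empty, of the column of least degree in $K'$. Let $P'$ consist of the chosen rows and their other neighbours. If $K'$ meets $\mu$ edges, then $\mu\gtrsim m$, and $R\cup R'$ meets at most $(m-\mu)/2+\mu/3+o(m)$ edges. So Lemma 5 applies. The $x$ chosen rows have odd degree in $G[S]$, and deleting some of them makes the excess divisible by $x$.

*Case 2: all columns have degree $o(m)$, and $R$ meets at most $(1/2-\kappa)m$ edges for a fixed $\kappa>0$.* Apply Lemma 5. Any $x$ integers have a nonempty sublist whose sum is divisible by $x$. Removing such sublists repeatedly shows that deleting fewer than $x$ columns makes $e(S)$ divisible by $x$. As $x$ divides $N$, this suffices.

*Case 3: $R$ meets $(1/2-o(1))m$ edges.* Then $|K|=d=2x$, and $K$ meets all but $o(m)$ edges. By minimality, only $o(m)$ columns have degree below $d$. Hence the class $B$ of columns with neighbourhood $K$ satisfies $d|B|\sim m$. If $d=2$, deleting $R$ and $o(m)$ members of $B$ gives a halving set that contradicts Theorem 3.

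Let $d\ge4$ and $x'=d/2+1$. Since $G$ is bad, there is a column $u\notin B$. We choose $x'$ rows of $K$, and at most one other row, among which $u$ has $\sigma\in\{1,-1\}$ neighbours modulo $x'$:

- If $u$ has between $1$ and $d/2$ neighbours in $K$, take one neighbour and $d/2$ non-neighbours.
- If it has more than $d/2$ but fewer than $d$, take $d/2$ neighbours and one non-neighbour.
- Otherwise take any $x'$ rows of $K$ and a neighbour of $u$ outside $K$.

Testing $K$ with $N/d$ columns of $B$ gives an optimal positive child. So removing these columns leaves a bad graph of the same form, with $N$ halved. Since the power of two $d/2$ is $-1$ modulo $x'$, boundedly many such steps give $N\equiv\sigma\pmod{x'}$. The chosen rows, $u$, and a suitable number of columns of $B$ now form a halving set. Its children have $\gtrsim m$ columns of degrees $x'$ and $d-x'$ respectively, contrary to minimality. ∎

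To handle unbounded degrees we need some facts about subset sums.

**Lemma 7.** *Let $Y$ be a minimal set of columns with at least $h$ neighbours. For every integer $0\le g\le h$, some set of these neighbours spans exactly $g$ edges with $Y$.*

**Proof.** By minimality, each column of $Y$ has a private neighbour. Thus the degrees into $Y$ are at most $|Y|$, include $|Y|$ ones, and have sum at least $h$. Choose greedily, using the ones last. ∎

The passage from residues to integers in the next lemma is a known device; see Conlon, Fox and Pham [7].

**Lemma 8.** *Let $J_1,J_2,Q$ be disjoint lists of nonnegative integers. Suppose that each $J_i$ has sum at most $w$, and that $Q$ has sum $W$ and terms in $[1,D]$. Suppose that the subset sums of each $J_i$ cover all residues modulo every term of $Q$. Then every integer in $[2w,(W-D)/2]$ is a subset sum of the three lists together.*

*The condition on residues holds if each $J_i$ contains $D$ disjoint coprime pairs.*

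**Proof.** Split $Q$ into lists $Q_1,Q_2$ with sums $W_i\ge(W-D)/2$. Adjoin the terms of $Q_i$ to $J_i$ one at a time. A term $n$ creates at least $n$ new subset sums, one above the largest in each residue class. So the subset sums of $J_i\cup Q_i$ miss at most $w$ integers of $[0,W_i+w]$. An integer in the stated range has more than $2w$ ordered representations as a sum of two nonnegative integers, and one of them works.

A nonempty proper subset of $\mathbb Z_n$ is not invariant under translation by both members of a coprime pair. Thus each pair adds a residue until all are present. ∎

The following proof adapts an argument of Erdős and Heilbronn [11] and Olson [18].

**Lemma 9.** *Let $n\to\infty$, and let a list consist of $\gtrsim n$ coprime pairs, with each residue modulo $n$ occurring $o(n)$ times. Then its subset sums cover $\mathbb Z_n$ for large $n$.*

**Proof.** We choose terms one at a time, and let $X\subseteq\mathbb Z_n$ be the set of their subset sums. Let $U$ consist of $0$, the unused terms and their negatives. While fewer than a quarter of the terms are used, $U$ generates $\mathbb Z_n$ and $|U|\ge\ell$, for some $\ell\to\infty$.

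Suppose that $t=\min(|X|,n-|X|)>0$. The function $\lambda(g)=|(X+g)\setminus X|$ is even and subadditive, and $\sum_g(t-\lambda(g))=t^2$ with nonnegative terms.

The $j$-fold sumset of $U$ has at least $\min(n,j\ell/3)$ elements. Indeed, if it is not the whole group, it contains disjoint translates of $U$ around elements at distances $0,3,6,\dots$, below $j$, in the Cayley graph. For $j=\lceil6t/\ell\rceil$ it thus has at least $2t$ elements, one of which has $\lambda\ge t/2$.

Hence some unused term has $\lambda\ge t/(2j)\ge\min(t,\ell)/14$. Choosing such terms covers $\mathbb Z_n$ in $O(\log n+n/\ell)=o(n)$ steps. ∎

**Lemma 10.** *In a bipartite graph, sample rows with probability $p$ and columns with probability $q$, independently, where $p,q\in[0.5,0.95]$. For two non-isolated vertices that are not twins, the numbers of sampled neighbours are coprime with probability at least an absolute positive constant.*

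**Proof.** Let the neighbourhoods be $A_1,A_2$ and the counts $\xi_1,\xi_2$. By symmetry, the largest of the three cells of their Venn diagram is $A_1\cap A_2$ or $A_1\setminus A_2$. Put $U=\xi_1-\xi_2$ in the first case and $U=\xi_2$ in the second. Then $\gcd(\xi_1,\xi_2)=\gcd(\xi_1,U)$. Moreover, $U$ is a signed sum of $r\ge1$ indicators from the other two cells, and the largest cell has at least $r/2$ elements.

If $r$ is bounded, then $|U|=1$ with probability bounded away from zero. Now let $r$ be large. A binomial variable with at least $r/2$ trials is unimodal with atoms $O(r^{-1/2})$. So it takes each residue modulo a prime $\pi$ with probability at most $1/\pi+O(r^{-1/2})$. Exposing the largest cell last gives
$$\Pr(\gcd\ne1)\le\Pr(U=0)+\sum_{\pi\le r}\Big(\frac1\pi+O(r^{-1/2})\Big)^2\le0.46+o(1).$$
Here we used $\sum_\pi\pi^{-2}<0.46$ and the fact that there are $o(r)$ primes up to $r$. ∎

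Given any family of such pairs, each non-adjacent, it follows that with probability $\gtrsim1$ a fixed proportion are sampled and have coprime degrees in the sample. We call these the *coprime pairs*.

**Lemma 11.** *There is a constant $C_0$ such that, for every power of two $g$, every bipartite graph with at least $C_0g$ edges has an induced subgraph with exactly $g$ edges.*

**Proof.** Take counterexamples with $\omega=m/g\to\infty$. All degrees are below $g$. One side has at least $\sqrt m$ vertices, so $g>\sqrt m$ by Lemma 7. The vertices of degree above $2\sqrt m$ span at most $m/4$ edges, so we may assume that the columns of degree at most $2\sqrt m$ meet at least $m/4$ edges.

Keep these columns, and keep each row with probability $\omega^{-2/3}$. By the Chebyshev and Chernoff inequalities, we obtain a graph with $\gg g$ edges and column degrees at most $D=\lceil4\omega^{-2/3}\sqrt m\,\rceil$. Note that $D^2\ll g$.

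If a twin class of columns meets at least $4g$ edges, round both sides of this complete bipartite graph down to powers of two, and halve until $g$ edges remain. Otherwise a maximal family of disjoint non-twin pairs of columns meets $\gg g$ edges, and so has $\gg D$ members. Sample with $p=q=1/2$. Some outcome has $\gg g$ edges and $2D$ coprime pairs, and Lemma 8 represents $g$ as a sum of column degrees. ∎

We also use a classical consequence of van der Corput's estimates.

**Lemma A** (from [19, Theorems 5.9 and 5.11]). *Fix $0<\alpha<\alpha'$. If $a\to\infty$ and $a^2\lesssim N\lesssim a^3$, then the numbers $N/x$, for integers $x\in[\alpha a,\alpha'a]$, are asymptotically equidistributed modulo 1.*

Indeed, for fixed $h\ne0$ those theorems bound $\sum_xe^{2\pi ihN/x}$ by $O(a\lambda_2^{1/2}+\lambda_2^{-1/2})$ and by $O(a\lambda_3^{1/6}+a^{1/2}\lambda_3^{-1/6})$, where $\lambda_j=N/a^{j+1}$. The first bound is $o(a)$ for $N\le a^{5/2}$, and the second is $o(a)$ otherwise. So Weyl's criterion applies.

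From now on, suppose that Theorem 1 is false. We choose counterexamples that cannot be made sparser by halving. Let $n_d$ be the number of vertices of degree at least $d$, and put
$$\Lambda(G)=\max_d n_d\,d^{1-\gamma},\qquad \Pi(G)=\Lambda(G)/m^{1-0.6\gamma}.$$
Summing $n_d$ over $d\le t$ shows that

(1) the vertices of degree at most $t$ meet $O(\Lambda t^\gamma)$ edges.

Taking $t=2\sqrt m$ gives $\Lambda\gtrsim m^{1-\gamma/2}$. Thus $m^{0.1\gamma}\lesssim\Pi\le2m$. For each large $\tau$, choose a bad bipartite graph with $\Pi\ge\tau$ and as few edges as possible. This gives a sequence $G^*$ such that

(2) every bad bipartite graph with fewer edges than $G^*$ has smaller $\Pi$.

Let $D$ attain the maximum in $\Lambda(G^*)$. Since $n_{2D}\le2^{\gamma-1}n_D$, one side, say the columns, has $b\asymp n_D$ vertices with degrees in $[D,2D)$. From $bD\le m$ and $bD^{1-\gamma}\asymp\Lambda\gtrsim m^{1-\gamma/2}$ we get $D\lesssim\sqrt m\lesssim b$. By Lemma 6, $D\to\infty$. We are either in the *sparse case* $b\gg\sqrt m$, or in the *dense case* $b\asymp D\asymp\sqrt m$. Moreover,

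(3) any $o(m/b)$ vertices meet $o(m)$ edges.

To see this for a set of $h$ vertices, choose $t$ with $h\ll t\ll m/b$. The set sends at most $2hm/t=o(m)$ edges to vertices of degree above $t$. By (1), it sends $o((bD)^{1-\gamma}m^\gamma)=o(m)$ edges to the others. In particular all degrees are $o(m)$. Descendants of $G^*$ inherit (1) and (3).

A *focus* of a descendant is a set $L$ of $\asymp b$ columns with degrees $\asymp D$. Put $Z(L)=\sum_{y\in L}d(y)^{1-\gamma}$. A descendant is *rich* if every twin class misses $\gg m/b$ vertices in the sparse case, or $\gtrsim b$ columns in the dense case. The next theorem provides the steering.

**Theorem 4.** *A rich descendant of $G^*$ with a focus $L$ has a halving set with the following property. Each child is rich and has a focus $L'\subseteq L$ whose members keep at least a third of their degrees. With degrees taken in the child,*
$$Z(L')\ge2^{0.7\gamma-1}Z(L).$$

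**Proof.** Fix a small $\varepsilon>0$ and some $p\in[0.55,0.6]$, and put $q=(1+\varepsilon)/(2p)$. Let $T$ contain rows with probability $p$ and columns with probability $q$, independently. By Chebyshev's inequality, with probability $1-o(1)$:

- the excess of $T$ is $(\varepsilon+o(1))N$;
- $Z(L\cap T)=(q+o(1))Z(L)$, with degrees taken before sampling;
- all but $o(b)$ members $y$ of $L$ are *typical*, meaning that they have $(p+o(1))d(y)$ neighbours in $T$.

We may also impose any further event of probability $\gtrsim1$.

We will find a halving set $S$ such that $G[S]$ is rich and $S\triangle T$ contains $O(\varepsilon b)$ members of $L$. Also, $S\triangle T$ will contain only $O(1)$ neighbours of $y$, for all but $o(b)$ members $y$ of $L$.

This suffices. Up to $O(\varepsilon)$, the ratios $Z(L')/Z(L)$ in the two children are then
$$\tfrac12p^{-\gamma}\qquad\text{and}\qquad\tfrac12\Big(\tfrac{1-p}p(1-p)^{-\gamma}+\tfrac{2p-1}p\Big)\ge\tfrac12(1-p)^{-\gamma(1-p)/p}.$$
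Both are at least $2^{0.73\gamma-1}$. The negative child is rich because it has $\gtrsim b$ columns with a neighbour in $S$, and $\gtrsim b$ columns with none.

*Case 1: the sparse case.* If every twin class misses $\gg m/b$ columns, let $I$ be the set of all columns. Otherwise a twin class $B$ contains all but $O(m/b)$ columns, and we let $I$ consist of $B$ and the rows not adjacent to $B$. In either case $I$ is independent, meets all but $o(m)$ edges, and contains all but $o(b)$ members of $L$. Every twin class misses $\gg m/b$ vertices of $I$. We will delete only vertices of $I$.

Let $\omega\to\infty$ slowly. At most $2\omega^2m/b$ vertices have degree above $b/\omega^2$. So we can greedily choose $\lceil\omega m/b\rceil$ disjoint non-twin pairs in $I$, each with a member in $L$ and both degrees at most $b/\omega^2$. They meet $o(m)$ edges. By Lemma 10, we may assume that $\gg m/b$ of them are coprime pairs whose member in $L$ is typical.

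Form $J_1,J_2$ from $O(D)$ of these pairs, and form $Q$ from $\lfloor\varepsilon b\rfloor$ other typical members of $L\cap I\cap T$. Apply Lemma 8 to their degrees in $G[T]$. Deleting some of these vertices can remove any number of edges in an interval that starts at $o(bD)$ and has length $\gtrsim\varepsilon bD$.

To bring the excess into this interval, delete vertices of $I$ of degree at most $b\sqrt D$ one at a time, sparing $Q$ and the pairs, and taking members of $L$ last. Each step removes $o(bD)$ edges. By (3), running through all of them would leave only $O(\varepsilon m)$ edges, so the interval is reached. If the deletions get as far as $L$, then $m\lesssim bD$, so only $O(\varepsilon b)$ members of $L$ are deleted. The unused coprime pairs make $G[S]$ rich.

We turn to the dense case. In any family of $\gtrsim b$ columns, or disjoint pairs of columns, we may keep half so that all degrees are $O(D)$. The *distance* between two columns is the size of the symmetric difference of their neighbourhoods.

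*Case 2: there are $\asymp b$ disjoint pairs of columns at positive bounded distance, where we allow one member of a pair to be an added isolated column.*

By (1) and (3), there are $\gtrsim b$ rows of degree $\asymp\sqrt m$. So we can reserve a slowly growing number of rows of degree $\sim\alpha\sqrt m$ and columns of degree $\sim\alpha'\sqrt m$, for some $\alpha,\alpha'>0$. As the distances sum to $O(b)$, we can ensure that each reserved row distinguishes only $o(b)$ pairs.

Choose $p$ so that $\alpha/(2p)$ and $p\alpha'$ have irrational ratio. In the definition of $q$, replace $\varepsilon$ by a quantity tending to zero slowly, so that the excess of $T$ is $\gg\sqrt m$ and $\ll m$. Unboundedly many reserved rows and columns then lie in $T$, with degrees $\sim\frac\alpha{2p}\sqrt m$ and $\sim p\alpha'\sqrt m$ in $G[T]$.

With probability $\gtrsim1$, there are $\gtrsim b$ pairs whose numbers of neighbours in $T$ differ by exactly one. We may assume that $\gtrsim b$ of these lie in $T$, and that in $\gtrsim b$ others only the member with more neighbours lies in $T$. Call the latter *switches*. Exchanging the members of a switch lowers the excess by one.

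Every interval of length $\varepsilon/3$ far enough along the real line contains a nonnegative integer combination of $\alpha/(2p)$ and $p\alpha'$. Delete $o(b)$ unreserved members of $L$ so that the excess is $O(\sqrt m)$ but still above a large multiple of $\sqrt m$. Then delete $O(1)$ reserved rows and columns to bring it into $[0,\varepsilon\sqrt m]$. These deletions spoil only $o(b)$ pairs, so switches remove the remaining excess.

In $G[S]$ there are still $\gtrsim b$ disjoint pairs whose degrees differ by one. A twin class of degree at least two misses a non-isolated member of each pair, and a twin class of degree one misses the focus. So $G[S]$ is rich.

Suppose now that Case 2 holds along no subsequence. If every twin class has $o(b)$ members in $L$, put $M=L$. Otherwise let $B_1$ be a twin class with $\gtrsim b$ members in $L$, and let $M$ consist of $\asymp b$ columns of degree $O(D)$ outside $B_1$.

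*Case 3: $M$ contains a set $B_2$ of $\gtrsim b$ twins.* Let $A_1,A_2$ be the neighbourhoods of $B_1,B_2$. Since Case 2 fails, $|A_2|$ and $|A_1\triangle A_2|$ tend to infinity. Let $g$ be a power of two tending to infinity slowly.

Modify the sampling as follows. In each cell of the Venn diagram of $A_1,A_2$, discard fewer than $g$ rows, group the others into blocks of size $g$, and sample whole blocks. The three listed properties of $T$ still hold. By Lemma 10 applied to blocks, we may assume that the degrees $d_1\asymp D$ and $d_2$ of the two classes in $G[T]$ have greatest common divisor $g$.

As in Lemma 6, delete fewer than $g$ columns to make the excess divisible by $g$. It is still $\sim\varepsilon N$, so it equals $u_1d_1+u_2d_2$ for integers $0\le u_2<d_1/g=o(b)$ and $0\le u_1=O(\varepsilon b)$. Delete $u_i$ columns of $B_i$. Both classes survive with different positive degrees, so $G[S]$ is rich.

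*Case 4: every twin class has $o(b)$ members in $M$.* Since Case 2 fails, for every fixed $r$ each member of $M$ is within distance $r$ of only $o(b)$ others. Two columns at distance above $r$ have equally many neighbours in $T$ with probability $O(r^{-1/2})$. So we may assume that each degree in $G[T]$ occurs $o(b)$ times in $M$. By Lemma 10, we may also assume that $M$ contains $\gtrsim b$ disjoint coprime pairs.

Let $J_1,J_2$ each consist of $\lfloor\varepsilon^2b\rfloor$ of these pairs, and let $Q$ consist of the other typical members of $L\cap T$. Lemma 9 verifies the hypothesis of Lemma 8, with $w=O(\varepsilon^2m)$ and $W\asymp m$. Thus deleting $O(\varepsilon b)$ columns removes the excess exactly. The remaining members of $M$ make $G[S]$ rich. ∎

Now we can prove Theorem 1.

**Proof of Theorem 1.** First, no bad descendant with a focus is rich. Otherwise apply Theorem 4 $t$ times, always following a bad child. The final focus has $Z\gtrsim2^{(0.7\gamma-1)t}\Lambda(G^*)$, and its degrees lie in $O(t)$ dyadic ranges. So the final graph has
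$$\Pi\gtrsim2^{0.1\gamma t}\,\Pi(G^*)/t,$$
with an implied constant independent of $t$. For large $t$ this contradicts (2).

Let $G$ be any bad descendant with a focus. As it is not rich, a twin class $B$ of columns contains all but $O(m/b)$ vertices in the sparse case, and all but $o(b)$ columns in the dense case. Let $A$ be its neighbourhood, and put $a=|A|\asymp D$ and $n=|B|$. Using (3) in the dense case, we have
$$a\to\infty,\qquad a\lesssim n\asymp b,\qquad an\sim m,\qquad m-an=O(a^2).$$
Define $i,j$ by $2^{i-1}<a\le2^i$ and $m=2^{i+j}$.

*Claim 1. We have $a\sim2^i$ and $n\sim2^j$.*

Otherwise $n-2^j\gtrsim n$. Test $2^{i-1}$ rows of $A$ with $2^j$ columns of $B$. The positive child is optimal. The negative child has a focus and two twin classes of $\gtrsim b$ columns, so it is rich and hence not bad. This is a contradiction.

*Claim 2. There is no set $U$ disjoint from $B$ such that $x=|U\cap A|$ satisfies $1/2<\lim x/a<1$ and $e(U)\equiv N\pmod x$.*

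Otherwise add $(N-e(U))/x\sim an/(2x)$ columns of $B$ to $U$. This gives a halving set whose negative child is again rich. In the positive child, a twin class of degree $x$ meets almost all edges. Since $x$ is not asymptotic to a power of two, Claim 1 shows that this child is not bad either.

We record a consequence for the case $a=2^i$. Fix $r\ge2$ and put $g=2^{i-r}$ and $x=a/2+g=g(2^{r-1}+1)$. Then

(4) no set $U$ disjoint from $B$ has $|U\cap A|=x$ and $e(U)\equiv\pm g\pmod x$.

Indeed, testing $A$ with $N/a$ columns of $B$ gives an optimal positive child. So removing these columns leaves a bad descendant with $N$ halved. Since $2^{r-1}\equiv-1\pmod{2^{r-1}+1}$, at most $2r$ such steps give $N\equiv e(U)\pmod x$, contrary to Claim 2.

*Claim 3. The graph $G$ has a bad child in which $\sim n$ twin columns have degree $\sim a/2$.*

Let $F$ be the set of columns outside $B$ that are adjacent to more than half of $A$. A *negative defect* is a non-edge between $A$ and $F$. A *positive defect* is an edge that does not lie between $A$ and $B\cup F$. A row of $A$ is *clean* if it lies in no defect.

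Suppose that $n\ge2^j$, or that $n+|F|\ge2^j$ and all but $o(a)$ rows of $A$ are clean. Then $G$ contains a $K_{2^{i-1},2^j}$ with rows in $A$ and $\sim n$ columns in $B$. Test it; the negative child is as required. We show that the remaining possibilities, in which $n<2^j$, cannot occur.

*Case 1: at least $\kappa a$ rows of $A$ lie in defects of the same sign $\sigma$, for a fixed $0<\kappa\le1/10$.*

Take a minimal set $Y$ of columns whose defects of sign $\sigma$ cover at least $\kappa a$ rows of $A$. It covers at most $a/2$ rows if $|Y|=1$, and fewer than $2\kappa a$ rows otherwise. Let $g\le\kappa a$ and $a/2\le x\le a/2+g$ be integers. By Lemma 7, some covered rows have exactly $g$ defects with $Y$. There are enough uncovered rows to bring their number up to $x$. Together with $Y$, these rows form a set $U$ with $e(U)\equiv\sigma g\pmod x$.

If $a=2^i$, this contradicts (4) for large $r$. If $a<2^i$, then $n\le m-an=O(a^2)$, so $a^2\lesssim N\lesssim a^3$. By Lemma A, there is an $x\in[(1/2+\kappa/4)a,(1/2+\kappa/2)a]$ for which the fractional part of $\sigma N/x$ lies in $[\kappa,1.5\kappa]$. The remainder $g$ of $\sigma N$ modulo $x$ then lies in $[\kappa a/2,\kappa a]$. This contradicts Claim 2.

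*Case 2: all but $o(a)$ rows of $A$ are clean, and $n+|F|<2^j$.*

The number $e^+$ of positive defects is at least $m-a(n+|F|)$. Hence $e^+\ge a$, and $e^+\ge2^j$ if $a<2^i$. Either half of these defects have their row in $A$, or half have their row outside $A$. Apply Lemma 11 to that half, and add clean rows. Each column is adjacent to all clean rows or to none. So, for every power of two $g\le e^+/(2C_0)$ and every integer $x\in[a/2,0.9a]$, we obtain a set $U$ disjoint from $B$ with $|U\cap A|=x$ and $e(U)\equiv g\pmod x$.

If $a=2^i$, this contradicts (4) for large $r$. If $a<2^i$, let $s$ be the largest even integer not exceeding $\min(i,j-2)$, so that $s=i-O(1)$. Put
$$x=2^{i+1-s}\,\frac{2^s-1}3,\qquad y=3\cdot2^{j-2-s}(2^s+1),\qquad g=N/4^s .$$
Then $xy+g=N$ and $x\sim2a/3$. Also $g$ is a power of two with $g=O(2^{j-i})\ll e^+$. This contradicts Claim 2 and completes the proof of Claim 3.

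Finally, apply Claim 3 $t$ times, starting from $G^*$. We reach a bad graph with $2^{-t}$ times as many edges, in which $\sim n$ columns have degree $\sim2^{-t}a$. It has $\Pi\gtrsim2^{0.4\gamma t}\,\Pi(G^*)$, with an implied constant independent of $t$. For large $t$ this contradicts (2). ∎

## 4 Concluding remarks

Neither bipartiteness in Theorem 1 nor the matching in Theorem 2 can be dropped. Let $k$ be a positive multiple of 4. Join $K_5$ completely to $(2^k-11)/5$ independent vertices and add one isolated edge. This graph is 5-degenerate and has $2^k$ edges. A halving set would need $x\ge3$ vertices of the clique, and $2^{k-1}-\binom x2$ would have to be $0$ or $1$ modulo $x$. This fails for $x=3,4,5$, so the graph is not optimal.

Our proof gives no explicit value of $m_0$, and we make no claim about the time needed to compute the tests. The conjecture of Chang and Hwang is not settled here for the finitely many bipartite graphs with fewer than $m_0$ edges.
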